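\documentclass[11pt, letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{model}{Model}

\newcommand{\defeq}{\coloneqq}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Par}[1]{\left(#1\right)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\lam}{\lambda}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bK}{\mathbf{K}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bR}{\mathbf{R}}
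\newcommand{\bS}{\mathbf{S}}\newcommand{\bT}{\mathbf{T}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\vc}{\mathbf{c}}\newcommand{\vg}{\mathbf{g}}\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}\newcommand{\vx}{\mathbf{x}}\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}

\title{Gap-Free Streaming PCA via a Regularized Error:\\ A Short Analysis of Oja's Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oja's algorithm estimates a leading eigenvector of a matrix from one pass over noisy copies of it. Gu, Kumar, Tian, and Yang \cite{GKTY26} recently proved that it converges at a near-optimal rate with no eigengap, no restriction on the rank of the updates, and only a second moment bound on the noise. We give a short, elementary proof of their theorem. We add a constant to the denominator of the error, and show by Cauchy--Schwarz that the resulting ratio barely increases in expectation. This replaces their majorization argument for the spectrum of a random matrix product. The proof needs only one of their two variance bounds, and lowers the dependence on the failure probability $\zeta$ from $\zeta^{-3}$ to $\zeta^{-1}$, up to logarithms. It also extends to $k$-PCA, a case they left open.
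\end{abstract}

\section{Introduction}

Suppose that independent random matrices $\bA_1,\ldots,\bA_n\in\R^{d\times d}$ arrive one at a time, each with the same positive semidefinite mean $\Sig$. \emph{Streaming principal component analysis} (PCA) asks for an approximate top eigenvector of $\Sig$, computed without storing the stream. Oja's algorithm \cite{Oja82} draws a Gaussian vector $\vg$ and returns the direction of
\[
(\bI+\eta_n\bA_n)\cdots(\bI+\eta_1\bA_1)\,\vg .
\]
When the largest eigenvalues of $\Sig$ are nearly tied, one cannot hope to single out the top eigenvector. The \emph{gap-free} goal is to place squared mass at most $\Delta$ on the eigenvalues below $(1-\gamma)\lam_1$, where $\lam_1$ is the largest eigenvalue.

The main theorem of \cite{GKTY26} (their Theorem 1) says that if the updates have matrix variance at most $V$, then Oja's algorithm meets this goal with probability $1-\zeta$ once
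\begin{equation}\label{eq:old}
n=\Omega\Par{\frac{V}{\lam_1^2\gamma^2\Delta}\cdot\frac{\log^2(\frac{d}{\Delta\zeta})\log(\frac1\zeta)}{\zeta^3}+\frac{\log(\frac{d}{\Delta\zeta})}{\gamma}}.
\end{equation}
For constant $\zeta$, their Theorem 2 shows that the first term is optimal up to logarithms. Their proof of \eqref{eq:old} controls the entire spectrum of the second moment of the matrix product, although the algorithm holds only one vector. This suggests the following question.
\begin{center}
\emph{Can the gap-free rate of Oja's algorithm be proved by following a single vector?}
\end{center}

\subsection{Our results}

We show that it can. Theorem~\ref{thm:main} gives the same guarantee, for the same algorithm and the same step sizes, once
\begin{equation}\label{eq:new}
n=\Omega\Par{\frac{V}{\lam_1^2\gamma^2\Delta}\cdot\frac{\log^2(\frac{d}{\Delta\zeta})}{\zeta}+\frac{\log(\frac{d}{\Delta\zeta})}{\gamma}}.
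\end{equation}
This contains Theorem 1 of \cite{GKTY26} over its whole parameter range (Remark~\ref{rem:recover}). The complete proof is in Section~\ref{sec:oja}. It consists of two short lemmas, and the only results it invokes are the inequalities of Jensen, Cauchy--Schwarz, Markov, and Chebyshev. Table~\ref{tab:compare} compares the two proofs.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{0.2\textwidth}p{0.42\textwidth}p{0.28\textwidth}}
\toprule
 & \cite{GKTY26}, Theorem 1 & \textbf{This work}, Theorem~\ref{thm:main}\\
\midrule
Quantities tracked & All $d$ partial sums of the eigenvalues of a second moment matrix & Two scalars, one per lemma\\
Inductive step & Von Neumann's trace inequality, Ky Fan norms, weak majorization & Jensen, Cauchy--Schwarz\\
Initialization & Upper and lower tails of Gaussian quadratic forms & Density of one scalar Gaussian\\
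Variance bound & Two-sided & One-sided\\
Dependence on $\zeta$ & $\widetilde O(\zeta^{-3})$ & $\widetilde O(\zeta^{-1})$\\
\bottomrule
\end{tabular}
\caption{The two proofs of the gap-free rate. Here $\widetilde O$ hides logarithmic factors.}
\label{tab:compare}
\end{table}

Section~\ref{sec:kpca}, which is not needed for Theorem~\ref{thm:main}, applies the same argument to $k$ vectors at once. Theorem~\ref{thm:kpca} shows that $\widetilde O(\frac{kV}{\lam_k^2\gamma^2\Delta\zeta}+\frac1\gamma)$ updates of any rank suffice for gap-free $k$-PCA with squared Frobenius error $\Delta$. This addresses a question from Section 1.3 of \cite{GKTY26}, although we prove no lower bound in terms of $k$. We do not revisit their results on probability boosting, energy PCA, or privacy.

\subsection{Our techniques}

Let $\bP$ project onto the eigenvalues of $\Sig$ below $\mu\defeq(1-\gamma)\lam_1$. Dividing the $t^{\text{th}}$ update by $1+\eta_t\mu$ does not change the output. After this rescaling, the mean update shrinks the range of $\bP$ and does not shrink its orthogonal complement. Write $\vx_t$ for the rescaled, unnormalized iterate. The error to be bounded is $\norm{\bP\vx_n}^2/\norm{\vx_n}^2$.

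Noise feeds the numerator in proportion to the size of the whole iterate, and without a gap that size depends on every eigenvalue near $\lam_1$. The proof in \cite{GKTY26} handles this by determining the expected squared Frobenius norm of the matrix product up to a factor close to $1$ (their Lemma 3). We take the expectation of a ratio instead, so that the unknown size cancels.

\textbf{A regularized error as a potential.}
The error itself is an awkward potential. It may start near $1$, so one has to prove that it falls, and its drift there is tiny. We use
\[
f(\vx)\defeq\frac{\norm{\bP\vx}^2}{a^2+\norm{\vx}^2},\qquad a^2\gg d.
\]
This starts near $0$, so it is enough to prove that it \emph{does not rise}. The mean update cannot increase $f$. By Cauchy--Schwarz, the noise in step $t$ adds at most $V\eta_t^2$ to its expectation (Lemma~\ref{lem:potential}).

\textbf{Outgrowing the regularizer.}
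Once $\norm{\vx_n}\ge a$, the error is at most $2f(\vx_n)$. The iterate grows exponentially along a top eigenvector, so this one coordinate certifies $\norm{\vx_n}\ge a$ (Lemma~\ref{lem:growth}). Ignoring the other coordinates can lose a polynomial factor in the norm, but that costs only logarithmic factors in $n$.

\subsection{Related work}

\textbf{Streaming and gap-free PCA.}
Near-optimal rates were first obtained under an eigengap \cite{JJKNS16,HNW21} or for rank-one updates \cite{AL17}. An earlier gap-free bound for general updates \cite{Sha16} has a slower rate. Recent work treats averaging for $k$-PCA with a gap \cite{PRS26} and gap-free private PCA for Gaussian data \cite{EN26}. To our knowledge, the only previous proof of \eqref{eq:old} is that of \cite{GKTY26}.

\textbf{Origins of our argument.}
The two-step plan, that a large iterate is accurate and that the iterate becomes large, is due to Price and Xun (Lemmas 2.1 and 2.6 of \cite{PX24}), who call the first step ``growth implies correctness.'' They study adversarial rank-one streams with $\lam_1/\lam_2=\Omega(\log n\log d)$. Our Lemma~\ref{lem:potential} can be read as a stochastic, gap-free form of their principle.

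For bounded rank-one samples, Theorem 2.1 of \cite{BDF13} shows that noise adds $O(\eta_t^2)$ per step to the unregularized error. A ratio with a modified denominator serves as the potential in \cite{DOR15}, under variance assumptions only. Both of these potentials are scale-invariant, and both analyses must keep the iterate away from the region where the drift vanishes.

Lemma~\ref{lem:growth} follows \cite{JJKNS16} in applying Chebyshev's inequality to the matrix product and exposing the Gaussian vector last. We apply Chebyshev to a single entry of the product, which avoids fourth moments. The second moment bound used there is standard; see \cite{HNTW22} for general versions. What we add is the potential $f$, whose additive regularizer removes the need for any negative drift, and its one-step analysis.

\section{Preliminaries}

Section~\ref{ssec:notation} fixes notation, and Section~\ref{ssec:problem} describes the objective, the model, and the algorithm.

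\subsection{Notation}\label{ssec:notation}

We write $[n]\defeq\{1,\ldots,n\}$, $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_{\mathrm F}$ for the Frobenius norm, and $\preceq$ for the Loewner order. The identity matrix is $\bI$, and $\sigma_{\min}$ is the least singular value. The eigenvalues of $\Sig$ are $\lam_1\ge\cdots\ge\lam_d\ge0$. Logarithms are natural.

\subsection{Main problem}\label{ssec:problem}

The objective is that of \cite{GKTY26}, who take its name from \cite{JKLPPT24}.

\begin{definition}[cPCA]\label{def:cpca}
For $\gamma,\Delta\in(0,1)$, let $\bP$ be the orthogonal projector onto the span of the eigenvectors of $\Sig$ with eigenvalues less than $(1-\gamma)\lam_1$. A unit vector $\vw$ is a \emph{$(\gamma,\Delta)$-cPCA} of $\Sig$ if $\norm{\bP\vw}^2\le\Delta$.
\end{definition}

\begin{model}\label{model}
The matrices $\bA_1,\ldots,\bA_n\in\R^{d\times d}$ are independent, with a common symmetric positive semidefinite mean $\Sig\ne\mathbf 0$, and
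$\E[(\bA_t-\Sig)^\top(\bA_t-\Sig)]\preceq V\bI$ for all $t\in[n]$.
\end{model}

Model 1 of \cite{GKTY26} is the special case in which the $\bA_t$ are also identically distributed and satisfy $\E[(\bA_t-\Sig)(\bA_t-\Sig)^\top]\preceq V\bI$.

Given step sizes $\eta_t>0$, \emph{Oja's algorithm} draws $\vg\sim\mathcal N(\mathbf 0,\bI)$ independently of the stream, computes
\[
\vw_0\gets\frac{\vg}{\norm{\vg}},\qquad
\vw_t\gets\frac{(\bI+\eta_t\bA_t)\vw_{t-1}}{\norm{(\bI+\eta_t\bA_t)\vw_{t-1}}}\quad\text{for }t\in[n],
\]
and returns $\vw_n$. We count a division by zero as a failure.

\section{Oja's Algorithm}\label{sec:oja}

We work under Model~\ref{model} throughout. Take $\bP$ from Definition~\ref{def:cpca}, and set $\bQ\defeq\bI-\bP$, $\mu\defeq(1-\gamma)\lam_1$, and
\begin{equation}\label{eq:defs}
\bM_t\defeq\frac{\bI+\eta_t\bA_t}{1+\eta_t\mu},\qquad
\bD_t\defeq\E\bM_t=\frac{\bI+\eta_t\Sig}{1+\eta_t\mu},\qquad
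q\defeq V\sum_{t\in[n]}\eta_t^2 .
\end{equation}
Let $\vx_0\defeq\vg$ and $\vx_t\defeq\bM_t\vx_{t-1}$. If $\vx_n\ne\mathbf 0$, then the algorithm never divides by zero, and $\vw_n=\vx_n/\norm{\vx_n}$. We start by recording the effect of one update.

\begin{fact}\label{fact:step}
For every $t\in[n]$ and every fixed $\vx\in\R^d$,
\[
\norm{\bP\bD_t\vx}\le\norm{\bP\vx},\qquad
\norm{\bQ\bD_t\vx}\ge\norm{\bQ\vx},\qquad
\E\norm{\bM_t\vx}^2\le(1+V\eta_t^2)\norm{\bD_t\vx}^2 .
\]
\end{fact}
\begin{proof}
The matrix $\bD_t$ commutes with $\bP$. Its eigenvalues lie in $(0,1]$ on the range of $\bP$ and in $[1,\infty)$ on the range of $\bQ$, which gives the first two bounds. For the third, Model~\ref{model} and $\Sig\succeq\mathbf 0$ give
\[
\E\norm{\bM_t\vx}^2-\norm{\bD_t\vx}^2
=\frac{\eta_t^2\,\E\norm{(\bA_t-\Sig)\vx}^2}{(1+\eta_t\mu)^2}
\le\frac{V\eta_t^2\norm{\vx}^2}{(1+\eta_t\mu)^2}
\le V\eta_t^2\norm{\bD_t\vx}^2.\qedhere
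\]
\end{proof}

Our first lemma says that the regularized error stays small.

\begin{lemma}\label{lem:potential}
Let $a>0$ and $f(\vx)\defeq\frac{\norm{\bP\vx}^2}{a^2+\norm{\vx}^2}$. Then $\E f(\vx_n)\le\frac d{a^2}+q$.
\end{lemma}
\begin{proof}
Condition on $\vx_{t-1}=\vx$, so that the next iterate $\vz\defeq\bM_t\vx$ has mean $\vy\defeq\bD_t\vx$. Since $\norm{\vx}^2=\norm{\bP\vx}^2+\norm{\bQ\vx}^2$, the value $f(\vx)$ is nondecreasing in $\norm{\bP\vx}$ and nonincreasing in $\norm{\bQ\vx}$. Hence $f(\vy)\le f(\vx)$ by Fact~\ref{fact:step}.

To compare $f(\vz)$ with $f(\vy)$, note that $a^2+\norm{\bQ\vz}^2=(1-f(\vz))(a^2+\norm{\vz}^2)$, and that the square root of the left side is convex in $\vz$. By Jensen, Cauchy--Schwarz, and Fact~\ref{fact:step}, in that order,
\begin{align*}
a^2+\norm{\bQ\vy}^2
\le\Par{\E\sqrt{a^2+\norm{\bQ\vz}^2}}^2
&\le\E[1-f(\vz)]\cdot\E[a^2+\norm{\vz}^2]\\
&\le\E[1-f(\vz)]\cdot(1+V\eta_t^2)(a^2+\norm{\vy}^2).
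\end{align*}
Dividing by $a^2+\norm{\vy}^2$ and using $f\ge0$ gives $1-f(\vy)\le1-\E f(\vz)+V\eta_t^2$. Therefore $\E f(\vx_t)\le\E f(\vx_{t-1})+V\eta_t^2$. Sum over $t$, and use $\E f(\vg)\le\E\norm{\vg}^2/a^2=d/a^2$.
\end{proof}

Our second lemma says that the iterate outgrows the regularizer.

\begin{lemma}\label{lem:growth}
Let $a>0$ and $\rho\defeq\prod_{t\in[n]}\frac{1+\eta_t\lam_1}{1+\eta_t\mu}$. Then $\Pr[\norm{\vx_n}<a]\le4(e^q-1)+\frac{2a}\rho$.
\end{lemma}
\begin{proof}
Let $\vv$ be a unit top eigenvector of $\Sig$, let $\bB\defeq\bM_n\cdots\bM_1$, and let $\xi\defeq\vv^\top\bB\vv$. Independence gives $\E\xi=\rho$. The operator norms of the $\bD_t$ multiply to $\rho$, so iterating the last bound of Fact~\ref{fact:step} gives $\E\xi^2\le\E\norm{\bB\vv}^2\le e^q\rho^2$. By Chebyshev, $\Pr[\xi<\rho/2]\le4(e^q-1)$.

Now fix a stream with $\xi\ge\rho/2$. Then $\vv^\top\vx_n=\langle\bB^\top\vv,\vg\rangle$ is Gaussian with standard deviation $\norm{\bB^\top\vv}\ge\xi\ge\rho/2$, so its density is at most $1/\rho$. It therefore lies in $(-a,a)$ with probability at most $2a/\rho$, and otherwise $\norm{\vx_n}\ge a$.
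\end{proof}

It remains to substitute the step sizes.

\begin{theorem}\label{thm:main}
Let $\gamma,\Delta,\zeta\in(0,1)$ and $L\defeq\log(\frac{1440d}{\Delta\zeta^3})$. Under Model~\ref{model}, suppose that
\[
\beta\ge\max\left\{\frac L\gamma,\ \frac{20VL^2}{\lam_1^2\gamma^2\Delta\zeta}\right\},\qquad n\ge4\beta .
\]
Then Oja's algorithm with $\eta_t=\frac{L}{\gamma\lam_1(\beta+t)}$ returns a $(\gamma,\Delta)$-cPCA of $\Sig$ with probability at least $1-\zeta$.
\end{theorem}
\begin{proof}
Since $\beta\ge1$, comparison with integrals gives $\sum_{t\in[n]}\frac1{(\beta+t)^2}\le\frac1\beta$ and $\sum_{t\in[n]}\frac1{\beta+t}\ge\log(1+\frac n{\beta+1})\ge1$. Also $\eta_t\lam_1\le1$. Thus
\begin{equation}\label{eq:schedule}
q\le\frac{VL^2}{\gamma^2\lam_1^2\beta}\le\frac{\Delta\zeta}{20},\qquad
\frac1\rho=\prod_{t\in[n]}\Par{1-\frac{\gamma\lam_1\eta_t}{1+\eta_t\lam_1}}
\le\exp\Par{-\frac{\gamma\lam_1}2\sum_{t\in[n]}\eta_t}\le e^{-L/2}.
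\end{equation}
Choose $a^2\defeq\frac{10d}{\Delta\zeta}$, so that $a/\rho\le\zeta/12$. If $f(\vx_n)\le\Delta/2$ and $\norm{\vx_n}\ge a$, then
\[
\norm{\bP\vw_n}^2=\frac{\norm{\bP\vx_n}^2}{\norm{\vx_n}^2}\le2f(\vx_n)\le\Delta .
\]
By Lemma~\ref{lem:potential} with Markov's inequality, Lemma~\ref{lem:growth}, and $e^q-1\le2q$, the probability that either condition fails is at most
\[
\frac2\Delta\Par{\frac d{a^2}+q}+8q+\frac{2a}\rho
\le\frac{3\zeta}{10}+\frac{2\zeta}5+\frac\zeta6<\zeta.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:recover}
Theorem 1 of \cite{GKTY26} asserts that, for $\zeta<\frac13$ and $n$ as in \eqref{eq:old}, these same step sizes succeed for some $\beta>0$. In that range $L\le10\log(\frac d{\Delta\zeta})$. So for the least $\beta$ allowed in Theorem~\ref{thm:main}, the condition $n\ge4\beta$ follows from \eqref{eq:new}, which in turn follows from \eqref{eq:old}.
\end{remark}

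\section{Extension to \texorpdfstring{$k$}{k}-PCA}\label{sec:kpca}

The \emph{block Oja algorithm} draws a matrix $\bG\in\R^{d\times k}$ of independent standard Gaussians. It returns a matrix $\bW\in\R^{d\times k}$ whose columns are an orthonormal basis for the column span of $(\bI+\eta_n\bA_n)\cdots(\bI+\eta_1\bA_1)\bG$, and fails if this span has dimension less than $k$. Orthonormalizing after each step leaves the span unchanged. As in \cite{AL17}, we measure the error by the total squared mass of $\bW$ on the small eigenvalues.

Here a matrix form of Lemma~\ref{lem:potential} gives both accuracy and growth, so we state it for a general threshold. Let $\mu\ge0$, and let $\bP$ be an orthogonal projector commuting with $\Sig$. Call $(\mu,\bP)$ a \emph{split} if the eigenvalues of $\Sig$ are at most $\mu$ on the range of $\bP$ and at least $\mu$ on the range of $\bQ\defeq\bI-\bP$. With the notation \eqref{eq:defs}, the proof of Fact~\ref{fact:step} holds word for word for every split.

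\begin{lemma}\label{lem:block}
Under Model~\ref{model}, fix a split and numbers $a,b\ge0$, not both zero. For $\bX\in\R^{d\times k}$, let
\[
F(\bX)\defeq\Tr\Par{\bS(\bS+\bT)^{-1}},\quad\text{where }\bS\defeq b^2\bI+\bX^\top\bP\bX,\quad\bT\defeq a^2\bI+\bX^\top\bQ\bX .
\]
Then $\E F(\bM_n\cdots\bM_1\bX)\le F(\bX)+kq$ for every fixed $\bX$.
\end{lemma}
\begin{proof}
By independence, it suffices to show that step $t$ adds at most $kV\eta_t^2$ in expectation. Let $\bZ\defeq\bM_t\bX$ and $\bY\defeq\bD_t\bX$. Applying Fact~\ref{fact:step} to $\bX\vc$ for all $\vc\in\R^k$ gives
\[
\bY^\top\bP\bY\preceq\bX^\top\bP\bX,\qquad
\bY^\top\bQ\bY\succeq\bX^\top\bQ\bX,\qquad
\E[\bZ^\top\bZ]\preceq(1+V\eta_t^2)\bY^\top\bY .
\]
Inversion reverses the Loewner order, so $\Tr(\bS(\bS+\bT)^{-1})=k-\Tr(\bT(\bS+\bT)^{-1})$ is nonincreasing in $\bT$ and nondecreasing in $\bS$. Hence $F(\bY)\le F(\bX)$.

Next, let $\bR_{\bZ}$ be $\bQ\bZ$ stacked on top of the $k\times k$ matrix $a\bI$, and let $\bH_{\bZ}\defeq(a^2+b^2)\bI+\bZ^\top\bZ$. Define $\bR_{\bY},\bH_{\bY}$ likewise. Then $k-F(\bZ)=\phi(\bR_{\bZ},\bH_{\bZ})$, where
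\[
\phi(\bR,\bH)\defeq\Tr(\bR\bH^{-1}\bR^\top)=\max_{\bC}\left\{2\Tr(\bR\bC^\top)-\Tr(\bC\bH\bC^\top)\right\}
\]
is a maximum of linear functions of $(\bR,\bH)$, and so is convex. We have $\E\bR_{\bZ}=\bR_{\bY}$ and $\E\bH_{\bZ}\preceq(1+V\eta_t^2)\bH_{\bY}$. Jensen's inequality and $F\ge0$ now give
\[
k-F(\bY)\le(1+V\eta_t^2)\,\E[k-F(\bZ)]\le k-\E F(\bZ)+kV\eta_t^2.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:kpca}
Let $\gamma,\Delta,\zeta\in(0,1)$, $k\in[d]$, and $L\defeq\log(\frac{900dk^5}{\Delta\zeta^4})$. Under Model~\ref{model}, suppose that $\lam_k>0$ and
\[
\beta\ge\max\left\{\frac L\gamma,\ \frac{20kVL^2}{\lam_k^2\gamma^2\Delta\zeta}\right\},\qquad n\ge4\beta .
\]
Let $\bP$ project onto the eigenvectors of $\Sig$ with eigenvalues less than $(1-\gamma)\lam_k$. Then the block Oja algorithm with $\eta_t=\frac L{\gamma\lam_k(\beta+t)}$ satisfies $\norm{\bP\bW}_{\mathrm F}^2\le\Delta$ with probability at least $1-\zeta$.
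\end{theorem}
\begin{proof}
Use \eqref{eq:defs} with $\mu\defeq(1-\gamma)\lam_k$, and let $\bB\defeq\bM_n\cdots\bM_1$ and $\rho\defeq\prod_{t\in[n]}\frac{1+\eta_t\lam_k}{1+\eta_t\mu}$. The computation \eqref{eq:schedule}, with $\lam_k$ in place of $\lam_1$, gives $kq\le\frac{\Delta\zeta}{20}$ and $\rho\ge e^{L/2}$. Set $a^2\defeq\frac{10dk}{\Delta\zeta}$ and $b^2\defeq\frac\zeta{10k}$.

\textbf{Accuracy.}
Apply Lemma~\ref{lem:block} to the split $(\mu,\bP)$ with parameters $(a,0)$, starting from $\bG$. Since $\E F(\bG)\le dk/a^2$, Markov's inequality gives $F(\bB\bG)\le\Delta/2$ except with probability $\frac2\Delta(\frac{dk}{a^2}+kq)\le\frac{3\zeta}{10}$. If in addition $\bX\defeq\bB\bG$ has $\sigma_{\min}(\bX)\ge a$, then $a^2\bI+\bX^\top\bX\preceq2\bX^\top\bX$, and
\[
\norm{\bP\bW}_{\mathrm F}^2=\Tr\Par{\bX^\top\bP\bX(\bX^\top\bX)^{-1}}\le2F(\bX)\le\Delta .
\]

\textbf{Growth.}
Let the columns of $\bU\in\R^{d\times k}$ be orthonormal eigenvectors for $\lam_1,\ldots,\lam_k$. Apply Lemma~\ref{lem:block} to the split $(\lam_k,\bI-\bU\bU^\top)$ with parameters $(0,b)$, starting from $\bU$. The initial potential is at most $kb^2$, and the final iterate is $\bB\bU/\rho$. So except with probability $2k(b^2+q)\le\frac{3\zeta}{10}$, the final potential is at most $\frac12$. This forces $\bS\preceq\frac12(\bS+\bT)$ at the final iterate, and hence $\bT\succeq\bS\succeq b^2\bI$. In other words, $\sigma_{\min}(\bU^\top\bB\bU)\ge b\rho$.

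Fix such a stream and put $\bK\defeq\bU^\top\bB$, so that $\bK\bK^\top\succeq(\bK\bU)(\bK\bU)^\top\succeq b^2\rho^2\bI$. Then $\bG'\defeq(\bK\bK^\top)^{-1/2}\bK\bG$ is a $k\times k$ standard Gaussian matrix, and
\[
\sigma_{\min}(\bB\bG)\ge\sigma_{\min}(\bK\bG)\ge b\rho\,\sigma_{\min}(\bG').
\]
Every unit vector in $\R^k$ has an entry of magnitude at least $k^{-1/2}$. So if $\sigma_{\min}(\bG')<s$, some column of $\bG'$ is within distance $s\sqrt k$ of the span of the others. Each such distance is distributed as $|\mathcal N(0,1)|$, which gives $\Pr[\sigma_{\min}(\bG')<s]\le k^{3/2}s$. For $s=\frac a{b\rho}$ this is at most $\frac\zeta3$, by the choice of $L$.

The three failure probabilities sum to at most $\frac{3\zeta}{10}+\frac{3\zeta}{10}+\frac\zeta3<\zeta$.
\end{proof}

\begin{thebibliography}{JKLPPT24}

\bibitem[AL17]{AL17}
Z.~Allen-Zhu and Y.~Li. First efficient convergence for streaming $k$-PCA: a global, gap-free, and near-optimal rate. In \emph{FOCS}, 2017. arXiv:1607.07837.

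\bibitem[BDF13]{BDF13}
A.~Balsubramani, S.~Dasgupta, and Y.~Freund. The fast convergence of incremental PCA. In \emph{NeurIPS}, 2013. arXiv:1501.03796.

\bibitem[DOR15]{DOR15}
C.~De~Sa, K.~Olukotun, and C.~R\'e. Global convergence of stochastic gradient descent for some non-convex matrix problems. In \emph{ICML}, 2015. arXiv:1411.1134.

\bibitem[EN26]{EN26}
A.~Ene and H.~L. Nguyen. Gap-free differentially private PCA for Gaussian data. arXiv:2609.31614, 2026.

\bibitem[GKTY26]{GKTY26}
A.~Gu, S.~Kumar, K.~Tian, and C.~Yang. Gap-free streaming PCA beyond rank-one updates: near-optimal rates and applications to differential privacy. arXiv:2609.26508, 2026.

\bibitem[HNTW22]{HNTW22}
D.~Huang, J.~Niles-Weed, J.~A. Tropp, and R.~Ward. Matrix concentration for products. \emph{Foundations of Computational Mathematics}, 2022. arXiv:2003.05437.

\bibitem[HNW21]{HNW21}
D.~Huang, J.~Niles-Weed, and R.~Ward. Streaming $k$-PCA: efficient guarantees for Oja's algorithm, beyond rank-one updates. In \emph{COLT}, 2021. arXiv:2102.03646.

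\bibitem[JJKNS16]{JJKNS16}
P.~Jain, C.~Jin, S.~M. Kakade, P.~Netrapalli, and A.~Sidford. Streaming PCA: matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. In \emph{COLT}, 2016. arXiv:1602.06929.

\bibitem[JKLPPT24]{JKLPPT24}
A.~Jambulapati, S.~Kumar, J.~Li, S.~Pandey, A.~Pensia, and K.~Tian. Black-box $k$-to-$1$-PCA reductions: theory and applications. In \emph{COLT}, 2024.

\bibitem[Oja82]{Oja82}
E.~Oja. Simplified neuron model as a principal component analyzer. \emph{Journal of Mathematical Biology}, 15:267--273, 1982.

\bibitem[PRS26]{PRS26}
T.~Pham, A.~Rinaldo, and P.~Sarkar. Streaming PCA: averaging from a geometric perspective. arXiv:2609.23332, 2026.

\bibitem[PX24]{PX24}
E.~Price and Z.~Xun. Spectral guarantees for adversarial streaming PCA. In \emph{FOCS}, 2024. arXiv:2408.10332.

\bibitem[Sha16]{Sha16}
O.~Shamir. Convergence of stochastic gradient descent for PCA. In \emph{ICML}, 2016. arXiv:1509.09002.

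\end{thebibliography}

\end{document}
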